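# Numerical tensor-train ranks of high-dimensional LCM tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LCM tensor of dimension $n$ and order $d$ has an exact tensor-train rank that tends to infinity with $n$. We ask what rank is needed to approximate it to a fixed relative accuracy $\varepsilon\in(0,1)$ in the Frobenius norm. For fixed order, this numerical rank is bounded in $n$. We prove that its maximum over all dimensions is $2^{d+o(d)}$, and that this rate is attained when $n$ is the $d$th prime. If $d\to\infty$ and $n=d^{\alpha+o(1)}$ with $\alpha>2$, then the logarithm of the numerical rank is asymptotic to
$$(2G-\ln 2)\,\frac{\omega(\alpha-1)}{\omega(\alpha)}\,\frac{d}{\ln d},$$
where $G$ is Catalan's constant and $\omega$ is Buchstab's function. We also obtain an asymptotic formula for this logarithm when $1<\alpha<4/3$, and show that it is $n^{1/2+o(1)}$ when $4/3\le\alpha\le2$.

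## 1. Introduction

This paper applies the theory of prime numbers to a question from numerical multilinear algebra.

The tensor-train (TT) format [9] stores an $n$-dimensional tensor of order $d$ in $\mathcal O(dnr^2)$ parameters, where $r$ is the maximal TT rank. In computations the format is used with a tolerance, so the cost is governed by the least rank of a sufficiently accurate approximation. Upper bounds for such numerical ranks are known for several structured classes of tensors, see for instance Shi and Townsend [11].

Hakula, Ilmonen, and Kaarnioja [4] proposed the LCM tensor, whose entries are the least common multiples of their indices, as a benchmark for TT algorithms. They proved that its maximal TT rank is the number of distinct least common multiples of $\lfloor d/2\rfloor$ integers from $\{1,\ldots,n\}$, and they related this count to the Erdős multiplication table problem. Kaarnioja [7] then constructed an explicit decomposition. These results concern exact representation. They do not tell how much of the rank survives when an error is allowed, and hence whether the format removes the curse of dimensionality for these tensors.

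The closest spectral result known to us is due to Hilberdink and Pushnitski [5], who found the eigenvalue asymptotics of weighted infinite LCM matrices. Their matrices are Kronecker products over the primes, and they analyze each factor through a dominant part of rank two. We borrow this idea. Hilberdink and Tóth [6] and Bostan, Marynych, and Raschel [2] studied the moments and the distribution of the entries for fixed $d$. Buraczewski, Iksanov, and Marynych [3] treated typical entries for growing $d$, but the Frobenius norm is then usually carried by atypical ones. Latorre and Sierra [8] considered the singular values of another arithmetical tensor, the indicator of the primes written in binary. We are not aware of earlier work on the numerical TT rank of LCM tensors.

In this work, we study the least maximal TT rank $r_\varepsilon(n,d)$ that achieves relative Frobenius error $\varepsilon$. It is bounded in $n$ for each fixed $d$. Nevertheless, for every fixed $\varepsilon\in(0,1)$,
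$$\max_n r_\varepsilon(n,d)=2^{d+o(d)}.$$
Thus the worst-case cost is exponential in the order even if an error of 99 percent is accepted. The dependence on $n$, summarized in Table 1, is far from monotone. For a given large order, $\ln r_\varepsilon$ is about $d\ln2$ when $n$ is the $d$th prime. It falls to $d^{2/3+o(1)}$ at $n\approx d^{4/3}$, and returns to the order $d/\ln d$ for large $n$.

| Range, with $n,d\to\infty$ | $\ln r_\varepsilon(n,d)$ |
|---|---|
| $\ln n/\ln d\to\alpha\in(2,\infty]$ | $\sim(2G-\ln2)\dfrac{\omega(\alpha-1)}{\omega(\alpha)}\dfrac d{\ln d}$ |
| $\ln n/\ln d\to\alpha\in[4/3,2]$ | $n^{1/2+o(1)}$ |
| $n^{3/4}=o(d)$ and $d=o(\pi(n))$ | $\sim\dfrac{9(2\zeta(4)-\zeta(5))}{10\zeta(3)^2}\dfrac{d^2}{\pi(n)}\ln\dfrac{\pi(n)}d$ |
| $\pi(n)\le d=o(n)$ | $\sim\pi(n)\ln2$ |
| $d\ge n\ln n$ | eventually $0$ |

*Table 1. Numerical TT ranks for fixed $\varepsilon\in(0,1)$. Here $\pi(n)$ counts the primes up to $n$, and the Buchstab quotient is $1$ for $\alpha=\infty$.*

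The main difficulty is that the constraint $i\le n$ couples the primes, so the unfolding matrices are not Kronecker products. We bound their Schatten norms by those of suitable Kronecker products and prove a matching lower bound for the Frobenius norm. These two estimates control the rank from both sides.

### 1.1. Outline of the paper

Section 2 fixes the notation and relates numerical ranks to Schatten norms. Large dimensions are treated in Section 3 and moderate dimensions in Section 4. The worst-case rank is determined in Section 5, and we close with some remaining questions.

## 2. Notations and preliminaries

We write $(\cdot,\cdot)$ for the greatest common divisor and $[\cdot,\ldots,\cdot]$ for the least common multiple. Throughout, $A=[S_d]$ is the LCM tensor on $S=\{1,\ldots,n\}$, that is,
$$A_{\mathbf i}=[i_1,\ldots,i_d],\qquad\mathbf i=(i_1,\ldots,i_d)\in S^d,\quad d\ge2.$$
Every entry divides $L=[1,\ldots,n]$. The letter $p$ denotes a prime, $\nu(m)$ is the number of distinct prime factors of $m$, and $\sigma_0(m)$ is its number of divisors. The notation $X\ll Y$ means $X=\mathcal O(Y)$.

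### 2.1. Numerical tensor-train rank

For $1\le k<d$, the unfolding matrix $A_{[k]}$ has rows indexed by $(i_1,\ldots,i_k)$ and columns by $(i_{k+1},\ldots,i_d)$. Its entries are $[a,b]$, where
$$a=[i_1,\ldots,i_k],\qquad b=[i_{k+1},\ldots,i_d].$$
The maximal TT rank of a tensor $B$ is $\operatorname{rank}_{\rm TT}B=\max_k\operatorname{rank}B_{[k]}$. For $0<\varepsilon<1$ we define
$$r_\varepsilon=r_\varepsilon(n,d)=\min\{\operatorname{rank}_{\rm TT}B:\ \|A-B\|_F\le\varepsilon\|A\|_F\}.$$

**Theorem 2.1** (cf. [9, Theorem 2.2]). *If each $A_{[k]}$ is within Frobenius distance $\delta$ of a matrix of rank at most $r$, then there is a tensor $B$ with $\operatorname{rank}_{\rm TT}B\le r$ and $\|A-B\|_F\le\delta\sqrt{d-1}$.*

For $1\le q\le\infty$, the Schatten norm $\|M\|_q$ is the $\ell^q$ norm of the singular values of $M$. It is multiplicative over Kronecker products and satisfies $\|XMX'\|_q\le\|X\|_\infty\|M\|_q\|X'\|_\infty$. We always write
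$$\theta=\frac1q-\frac12.$$
The following lemma is a form of the known relation between Rényi entropies and approximation by matrix product states [10, 13].

**Lemma 2.2.** *Let $H\in\mathbb R$, and call a matrix $M$ admissible if $\|M\|_q\le e^{\theta H}\|A\|_F$.*

(a) *If $q<2$ and every $A_{[k]}$ is within Frobenius distance $\varepsilon\|A\|_F/(2\sqrt d)$ of an admissible matrix, then $\ln r_\varepsilon\le H+\theta^{-1}\ln(2\sqrt d/\varepsilon)$.*

(b) *If $q>2$ and some $A_{[k]}$ is within Frobenius distance $(1-\varepsilon)\|A\|_F/2$ of an admissible matrix, then $\ln r_\varepsilon\ge H-|\theta|^{-1}\ln(2/(1-\varepsilon))$.*

*Proof.* (a) The singular values $s_1\ge s_2\ge\cdots$ of $M$ satisfy
$$\sum_{j>r}s_j^2\le s_{r+1}^{2-q}\|M\|_q^q\le(r+1)^{-2\theta}\|M\|_q^2.$$
Take $r=\lfloor e^H(2\sqrt d/\varepsilon)^{1/\theta}\rfloor$ and apply Theorem 2.1.

(b) Let $B$ attain $r_\varepsilon$, and let $\Pi$ be the orthogonal projection onto the column space of $B_{[k]}$. Then $\|\Pi A_{[k]}\|_F\ge(1-\varepsilon)\|A\|_F$. Hölder's inequality gives
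$$\tfrac12(1-\varepsilon)\|A\|_F\le\|\Pi M\|_F\le r_\varepsilon^{|\theta|}\|M\|_q,$$
and the claim follows. ∎

### 2.2. Matrices of size two

For a nonzero $2\times2$ matrix $N$, let $\rho(N)=2|\det N|/\|N\|_F^2\in[0,1]$. This is the concurrence of quantum information theory [14]. The squared singular values of $N/\|N\|_F$ are $\lambda_\pm=\frac12(1\pm\sqrt{1-\rho^2})$, so
$$\|N\|_q=\|N\|_F\,e^{\theta h_q(\rho(N))},\qquad h_q(\rho)=\frac2{2-q}\ln\big(\lambda_+^{q/2}+\lambda_-^{q/2}\big).\tag{2.1}$$
We also set $h_2=-\lambda_+\ln\lambda_+-\lambda_-\ln\lambda_-$. The Rényi entropy $h_q(\rho)$ is continuous in both variables, nondecreasing in $\rho$, and nonincreasing in $q$. Moreover, $h_q(1)=\ln2$ and
$$0\le h_q(\rho)\le h_{7/4}(\rho)\le8\rho^{7/4}\qquad(q\ge7/4).\tag{2.2}$$

**Lemma 2.3.** *We have $h_2(\rho)\le\rho\ln2$ and*
$$\int_0^1\frac{h_2(\rho)}{\rho^2}\,d\rho=2G-\ln2=1.1387\ldots,\qquad G=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}.$$

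*Proof.* Put $\rho=1/\cosh v$. Then $h_2=\ln(2\cosh v)-v\tanh v$ and $dh_2/d\rho=v/\sinh v$, which increases with $\rho$. Thus $h_2$ is convex, and the inequality follows. Integration by parts shows that the integral equals $-\ln2+\int_0^\infty v\,dv/\cosh v$. Expanding $1/\cosh v$ in powers of $e^{-v}$ gives $2G$ for the last integral. ∎

## 3. LCM tensors of large dimension

Let $g$ be the multiplicative function with $g(p^j)=p^{-j}-p^{1-j}$ for $j\ge1$. Then $|g|\le1$ and
$$[a,b]=ab\sum_{m\mid a,\ m\mid b}g(m).\tag{3.1}$$

### 3.1. Fixed order

**Proposition 3.1.** *For every $d\ge2$ and $\delta>0$ there is a constant $C_{d,\delta}$ such that $r_\varepsilon(n,d)\le C_{d,\delta}\,\varepsilon^{-2-\delta}$ for all $n$ and all $\varepsilon\in(0,1)$.*

*Proof.* Keeping the terms $m\le r$ in (3.1) gives an approximation of $A_{[k]}$ of rank at most $r$. If $v\mid a$, then each prime power in $v$ divides one of the $k$ row indices. Hence at most $n^kd^{\nu(v)}/v$ rows satisfy $v\mid a$, and similarly for columns. Expand the squared Frobenius error as a sum over $m,m'>r$ and put $v=[m,m']$. Since $ab\le n^d$, the squared error is at most
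$$n^{3d}\sum_{v>r}\frac{\sigma_0(v)^2d^{2\nu(v)}}{v^2}\ll_{d,\delta}n^{3d}r^{-2/(2+\delta)}.$$
By [6], $\|A\|_F^2/n^{3d}$ has a positive limit as $n\to\infty$. Theorem 2.1 completes the proof. ∎

### 3.2. Growing order

Buchstab's function is the continuous function with $\omega(u)=1/u$ on $[1,2]$ and $(u\omega(u))'=\omega(u-1)$ for $u>2$. It takes values in $[1/2,1]$ and has a limit $\omega(\infty)$. The number of integers up to $x$ without prime factors up to $Y$ is
$$\frac{x\,\omega(\ln x/\ln Y)-Y}{\ln Y}+\mathcal O\Big(\frac x{\ln^2Y}\Big),\tag{3.2}$$
uniformly for $x\ge Y\ge2$, see [12, Chapter III.6].

**Theorem 3.2.** *Fix $\varepsilon\in(0,1)$ and let $d\to\infty$.*

(i) *Uniformly for $n\ge d^{3/2}$, we have $\ln r_\varepsilon(n,d)=o(d)$.*

(ii) *If $\ln n/\ln d\to\alpha\in(2,\infty]$, then*
$$\ln r_\varepsilon(n,d)\sim(2G-\ln2)\,\frac{\omega(\alpha-1)}{\omega(\alpha)}\,\frac d{\ln d}.$$

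The proof requires three lemmas. For the rest of this section, $n\ge d^{3/2}$ and $d$ is large. The phrase "if $\alpha>2$" refers to the hypothesis of (ii). All estimates are uniform in $k$. Put
$$\ell=\ln d,\qquad T=d/\ell,\qquad y=d^{9/10},\qquad Y=d\ell^8,\qquad\nu_0=d\ell^{-3/5}.$$
Splitting the sum at $p=\beta d$ and using the estimates of Chebyshev and Mertens, we obtain
$$\sum_{p\le Y}\ln(1+\beta d/p)\ll\beta T\ln\ell\qquad(1\le\beta\le\ell).\tag{3.3}$$

Factor each positive integer as $i=i^\flat i^\sharp$, where the *smooth* part $i^\flat$ contains the primes $p\le Y$ and the *rough* part $i^\sharp$ contains the primes $p>Y$. Define
$$W(x)=\sum_{i\le x}(i^\sharp)^2,\qquad W=W(n),\qquad\kappa(v)=v^3W(n/v)/W.$$
By (3.2), the squares of the rough integers up to $x$ sum to at most $1+\mathcal O(x^3/\ell)$. By partial summation, they sum to $(\omega(\ln x/\ell)+o(1))x^3/(3\ell)$ when $x\ge d^{1+\eta}$ with $\eta>0$ fixed. Summing over the smooth part gives
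$$W(x)\ll x+\frac{x^3}\ell\quad(x\ge1),\qquad W(x)\sim\frac{\zeta(3)x^3}{3\ell}\,\omega\Big(\frac{\ln x}\ell\Big)\quad(x\ge d^{1+\eta}).$$
Thus $\kappa(v)\ll1+\ell v^2/n^2$ for $v\le n$, while $\kappa(v)=0$ for $v>n$. In particular,
$$\kappa(v)\ll\ell\ \text{ for all }v,\qquad\kappa(p)\ll1\ \text{ for }p\le Y.\tag{3.4}$$
If $\alpha>2$, we have in addition
$$\kappa(p)\asymp1\quad\text{and}\quad\kappa(pp')\ll1\qquad(p,p'\le Y),\tag{3.5}$$
and $\kappa(p)\to\kappa_\alpha:=\omega(\alpha-1)/\omega(\alpha)$ uniformly for $d/\ell\le p\le Y$.

Let $\mathbb P$ be the probability measure under which the indices are independent and take the value $i\in S$ with probability $(i^\sharp)^2/W$. Then
$$\mathbb P(v\mid i_1)=\frac{\kappa(v)}{(v^\flat)^3v^\sharp}.\tag{3.6}$$

**Lemma 3.3.** *There is a constant $C$ such that, for $1\le k\le d$,*
$$\mathbb P\big(v\mid[i_1,\ldots,i_k]\big)\le\frac1{(v^\flat)^3v^\sharp}\prod_{p^j\|v}w(p^j).$$
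*Here $w(p^j)=D:=Cd\ell$ if $p>Y$ or $j\ge2$. For the primes $p\le Y$ one may take*

(a) *$w(p)=Cd\ell^{1/2}$, for all $v$;*

(b) *$w(p)=Cd\ell^{1/3}$, for all $v$, if $\alpha>2$;*

(c) *$w(p)=\kappa(p)(k+C\nu_0\ell^{1/2})$, if $\alpha>2$ and $\nu(v^\flat)\le\nu_0$.*

*Proof.* By (3.6) and the union bound, the probability is at most
$$\frac1{(v^\flat)^3v^\sharp}\sum\kappa(v_1)\cdots\kappa(v_k),$$
where the sum runs over all distributions of the prime powers $p^j\|v$ among $v_1,\ldots,v_k$. Call a prime power ordinary if it is a prime $p\le Y$. Suppose that a factor $v_*$ receives $s$ ordinary prime powers and $t$ others.

By (3.4), $\kappa(v_*)\le(C\ell^{1/2})^s(C\ell)^t$, which gives (a). If $\alpha>2$, then (3.5) covers the case $(s,t)=(2,0)$, so the exponent $1/2$ may be replaced by $1/3$. This gives (b). The same estimates yield
$$\kappa(v_*)\le(C\ell^{1/2})^{\max\{s-1,0\}}(C\ell)^t\prod_{p\|v_*,\ p\le Y}\kappa(p).$$
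Now place the ordinary primes one at a time. Apart from $\kappa(p)$, a prime contributes $1$ when it enters an empty factor and $C\ell^{1/2}$ when it enters an occupied one. At most $\nu_0$ factors are occupied, which proves (c). ∎

The next lemma converts these probabilities into a bound for singular values. We write $w'$ for the weights belonging to the $d-k$ column indices.

**Lemma 3.4.** *With the weights* (a), *let $M=A_{[k]}$. With the weights* (c), *let $M$ be obtained from $A_{[k]}$ by setting to zero the rows with $\nu(a^\flat)>\nu_0$ and the columns with $\nu(b^\flat)>\nu_0$. In both cases, for $q\ge7/4$,*
$$\|M\|_q\le W^{d/2}e^{o(T)}\prod_{y<p\le Y}\|N_p\|_q,\qquad N_p=\begin{pmatrix}1&\sqrt{w'(p)/p}\\ \sqrt{w(p)/p}&0\end{pmatrix}.$$

*Proof.* Let $u$ and $m$ run over the smooth and the rough divisors of $L$, respectively, and put
$$\xi(u)=u^{-3}\prod_{p^j\|u}w(p^j),\qquad\psi(m)=D^{\nu(m)}/m.$$
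Define a matrix $X$, with columns indexed by the pairs $(u,m)$, by
$$X_{(i_1,\ldots,i_k),(u,m)}=a^\sharp\,\xi(u)^{-1/2}\psi(m)^{-1/3}\,\mathbf 1\{a^\flat=u,\ m\mid a\}$$
on the retained rows and by zero on the others. Define $\xi'$ and $X'$ likewise for the columns. Applying (3.1) to the rough parts gives
$$M=X(K\otimes\Delta)X'^\top,$$
where $K_{u,u'}=\xi(u)^{1/2}[u,u']\,\xi'(u')^{1/2}$ and $\Delta=\operatorname{diag}\big(g(m)\psi(m)^{2/3}\big)$. We estimate the factors in turn, using
$$\sum_{p>Y}(D/p)^{7/6}\ll D^{7/6}Y^{-1/6}/\ell\ll T\ell^{-1/6}.\tag{3.7}$$

First, $\|\Delta\|_q\le\|\Delta\|_{7/4}$, and
$$\|\Delta\|_{7/4}^{7/4}\le\prod_{p>Y}\big(1+\mathcal O((D/p)^{7/6})\big)=e^{o(T)}.$$

Second, $X^\top X$ is nonnegative and block diagonal with respect to $u$. Since $a^\sharp\le i_1^\sharp\cdots i_k^\sharp$, Lemma 3.3 with $v=u[m,m']$ bounds the $(m,m')$ entry of each nonzero block by
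$$W^k\,\psi([m,m'])\,\psi(m)^{-1/3}\psi(m')^{-1/3}.$$
Apart from $W^k$, this majorant is a Kronecker product over $Y<p\le n$ of symmetric matrices
$$\begin{pmatrix}1&c^\top\\c&\Gamma\end{pmatrix},\qquad\|c\|\ll(D/p)^{2/3},\quad\|\Gamma\|_\infty\ll(D/p)^{1/3}.$$
Indeed, $c_s=(D/p^s)^{2/3}$ and $0\le\Gamma_{s,t}\le(D/p^{\max\{s,t\}})^{1/3}$ for $s,t\ge1$. For large $d$ we have $\|\Gamma\|_\infty\le1/2$, so such a matrix has operator norm at most $1+2\|c\|^2$. By (3.7), $\|X\|_\infty^2\le W^ke^{o(T)}$. In the same way, $\|X'\|_\infty^2\le W^{d-k}e^{o(T)}$.

Third, $K=\bigotimes_{p\le Y}K_p$, where $K_p$ is indexed by exponents $s,t\ge0$. Its entries at $(0,0)$, $(1,0)$, and $(0,1)$ agree with those of $N_p$. The entries at $(s,0)$ and $(0,s)$ are at most $\sqrt Dp^{-s/2}$. For $s\ge t\ge1$, those at $(s,t)$ and $(t,s)$ are at most $Dp^{-s/2-3t/2}$. Therefore
$$\|K_p\|_q\le\|N_p\|_q+\mathcal O(\sqrt D/p+D/p^2).$$
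Each prime $p\le y$ contributes a factor $\mathcal O(D)$, and together they contribute $e^{\mathcal O(y)}=e^{o(T)}$. For $y<p\le Y$ the error terms sum to $o(T)$, and $\|N_p\|_q\ge1$. This proves the lemma. ∎

**Lemma 3.5.** *We have $\|A\|_F^2\ge W^de^{-o(T)}$. If $\alpha>2$, then*
$$\|A\|_F^2\ge W^de^{-o(T)}\prod_{y<p\le Y}\Big(1+\frac{d\kappa(p)}p\Big).$$

*Proof.* Call the primes in $(y,Y]$ medium. Let $c=1$ or, if $\alpha>2$, let $c$ be a medium prime. By (3.4)–(3.6), the part of an index composed of medium primes equals $c$ with probability at least
$$\kappa(c)c^{-3}-\mathcal O\Big(\ell\sum_{p>y}(cp)^{-3}\Big)\ge(1-1/d)\kappa(c)c^{-3}.$$
Given this event, a prime $p>Y$ divides the index with probability $\mathcal O(\ell/p)$.

Take a set $U$ of at most $\nu_0$ medium primes and assign them to distinct indices. For the first assertion, take only $U=\emptyset$. Condition on the event that each of these indices has its assigned prime as its medium part, and that all other indices have medium part $1$. This event has probability at least $\frac14\prod_{p\in U}\kappa(p)p^{-3}$, and the indices remain independent. Two given indices share a prime $p>Y$ with conditional probability $\mathcal O(\ell^2/Y)=\mathcal O(1/(d\ell^6))$.

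We use the Lovász local lemma [1, Lemma 5.1.1] in the following form. If each of $N$ events has probability at most $x(1-x)^t$ and is mutually independent of all but $t$ of the others, then with probability at least $(1-x)^N$ none occurs. Here we may take $N\le d^2$, $t=2d$, and $x=\mathcal O(1/(d\ell^6))$. Hence the rough parts are pairwise coprime with conditional probability at least $e^{-o(T)}$, uniformly in the assignment. In that case
$$A_{\mathbf i}\ge i_1^\sharp\cdots i_d^\sharp\prod_{p\in U}p.$$

Different assignments give disjoint events, and each $U$ has at least $(d-\nu_0)^{|U|}$ assignments. Since $\nu_0^2/d=o(T)$, it follows that
$$\|A\|_F^2\ge W^de^{-o(T)}\sum_{U}\prod_{p\in U}\frac{d\kappa(p)}p.$$
This proves the first assertion. For the second, choose a random set of medium primes with probability proportional to the summand, without restricting its size. By (3.3), its expected size is
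$$\sum_{y<p\le Y}\frac{d\kappa(p)}{p+d\kappa(p)}\ll T\ln\ell=o(\nu_0).$$
By Markov's inequality, the sets with $|U|\le\nu_0$ carry at least half of the full product. ∎

*Proof of Theorem 3.2.* (i) Use the weights (a) and $q=7/4$. Then
$$\|N_p\|_q^2\le\|N_p\|_1^2=\|N_p\|_F^2+2|\det N_p|=1+4Cd\ell^{1/2}/p.$$
Lemmas 3.4 and 3.5 and the estimate (3.3) give
$$\ln\big(\|A_{[k]}\|_q/\|A\|_F\big)\ll d\ell^{-1/2}\ln\ell=o(d).$$
Now apply Lemma 2.2(a).

(ii) Let $M$ be the truncated matrix of Lemma 3.4. Every discarded entry has more than $\nu_0$ distinct prime factors up to $Y$. By Lemma 3.3(b) with $k=d$,
$$\begin{aligned}\|A_{[k]}-M\|_F^2&\le W^d\sum_{u\text{ smooth},\ \nu(u)>\nu_0}u^2\,\mathbb P(u\mid A_{\mathbf i})\\&\le W^d2^{-\nu_0}\prod_{p\le Y}\Big(1+\frac{2Cd\ell^{1/3}}p+\frac{4D}{p^2}\Big).\end{aligned}$$
By (3.3), the logarithm of the product is $\mathcal O(d\ell^{-2/3}\ln\ell+\sqrt D)=o(\nu_0)$. Lemma 3.5 therefore bounds the last expression by $e^{-\nu_0/2}\|A\|_F^2$. This is small enough for both parts of Lemma 2.2.

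Now use the weights (c). They satisfy $w(p)+w'(p)=d\kappa(p)(1+2C\ell^{-1/10})$. Bernoulli's inequality and (3.3) give
$$\prod_{y<p\le Y}\|N_p\|_F^2\le e^{o(T)}\prod_{y<p\le Y}\Big(1+\frac{d\kappa(p)}p\Big).$$
Combining Lemmas 3.4 and 3.5 with (2.1), we obtain for fixed $q\in[7/4,3]$ that
$$\|M\|_q\le\|A\|_F\exp\Big(\theta\sum_{y<p\le Y}h_q(\rho(N_p))+o(T)\Big).\tag{3.8}$$
Here
$$\rho(N_p)=\frac{2\sqrt{w(p)w'(p)}}{p+w(p)+w'(p)}\le\rho_p^*:=\frac{w(p)+w'(p)}{p+w(p)+w'(p)}.$$
The number $\rho_p^*$ does not depend on $k$, and $\rho(N_p)\sim\rho_p^*$ uniformly in $p$ when $k=\lfloor d/2\rfloor$.

For fixed large $R$, the primes $p\le d/R$ contribute $\mathcal O(T/R)$ to $\sum h_q(\rho_p^*)$. By (2.2), the primes $p>Rd$ contribute $\mathcal O(TR^{-3/4})$. Applying the prime number theorem between these bounds and letting $R\to\infty$, we find
$$\frac1T\sum_{y<p\le Y}h_q(\rho_p^*)\to\int_0^\infty h_q\Big(\frac{\kappa_\alpha}{t+\kappa_\alpha}\Big)dt=\kappa_\alpha I_q,\qquad I_q=\int_0^1\frac{h_q(\rho)}{\rho^2}\,d\rho.$$
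The same limit holds with $\rho(N_p)$ in place of $\rho_p^*$ when $k=\lfloor d/2\rfloor$.

By (3.8) and Lemma 2.2, the upper limit of $T^{-1}\ln r_\varepsilon$ is at most $\kappa_\alpha I_q$ for $q<2$, and its lower limit is at least $\kappa_\alpha I_q$ for $q>2$. As $q\to2$, dominated convergence and Lemma 2.3 give $I_q\to2G-\ln2$. ∎

*Remark.* The quotient $\kappa_\alpha$ tends to $2$ as $\alpha\downarrow2$, equals $3/(2+2\ln2)<1$ at $\alpha=3$, and tends to $1$ as $\alpha\to\infty$. Thus, for large $d$, the numerical rank fails to be monotone in $n$ even within this range.

## 4. LCM tensors of moderate dimension

We next consider orders of size at least $n^{1/2-o(1)}$.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$ and let $n,d\to\infty$.*

(i) *If $d\ge n\ln n$, then $r_\varepsilon(n,d)=1$ for all large $n$.*

(ii) *If $\pi(n)\le d=o(n)$, then $\ln r_\varepsilon(n,d)\sim\ln\operatorname{rank}_{\rm TT}A\sim\pi(n)\ln2$.*

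(iii) *If $n^{3/4}=o(d)$ and $d=o(\pi(n))$, then*
$$\ln r_\varepsilon(n,d)\sim\frac{9(2\zeta(4)-\zeta(5))}{10\zeta(3)^2}\,\frac{d^2}{\pi(n)}\ln\frac{\pi(n)}d.$$

(iv) *If $\ln n/\ln d\to\alpha\in[4/3,2]$, then $\ln r_\varepsilon(n,d)=n^{1/2+o(1)}$.*

We first establish a counterpart of (3.8). Put $\Lambda=\sqrt n\ln n$, and call the primes in $(\sqrt n,n]$ large. Unqualified sums and products over $p$ in this section run over the large primes. An index has at most one large prime factor. There are $n_p=\lfloor n/p\rfloor$ indices divisible by $p$, and $n_0=n-\sum_pn_p$ without a large prime factor. Define
$$f_p(z)=1+p^2(e^{n_pz}-1),\qquad F(z)=e^{n_0z}\prod_pf_p(z),\qquad\mu_p=\frac{zf_p'(z)}{f_p(z)}.$$
We choose $z>0$ so that
$$n_0z+\sum_p\mu_p=d.\tag{4.1}$$
Since $n_pz\le\mu_p\le p^2n_pz$, such a $z$ exists and satisfies $n^{-3}\le z\le d/n$. Finally, put $\rho_p=1-1/f_p(z)$. The inequality $e^x-1\le xe^x$ gives $\rho_p\le\mu_p$, so
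$$\sum_p\rho_p\le d.\tag{4.2}$$

**Lemma 4.2.** *Let $2\le d\le n$. For $1\le k<d$ and $1\le q<\infty$,*
$$\|A_{[k]}\|_q\le\|A\|_F\exp\Big(\theta\sum_ph_q(\rho_{p,k})+\mathcal O(\Lambda)\Big),\tag{4.3}$$
*where*
$$\rho_{p,k}=\frac{2p(p-1)}{f_p(z)}\sqrt{(e^{n_pzk/d}-1)(e^{n_pz(d-k)/d}-1)}\le\rho_p.$$
*Moreover, for every set $U$ of large primes,*
$$\sum_{\mathbf i:\ p\mid A_{\mathbf i}\text{ for all }p\in U}A_{\mathbf i}^2\le e^{\mathcal O(\Lambda)}\|A\|_F^2\prod_{p\in U}\rho_p.\tag{4.4}$$
*The implied constants are absolute.*

*Proof.* Let $\tilde A_{\mathbf i}$ be the product of the large primes dividing $A_{\mathbf i}$. The quotient $A_{\mathbf i}/\tilde A_{\mathbf i}$ divides the part of $L$ composed of primes up to $\sqrt n$, which is at most $e^\Lambda$. Group the rows and columns by the corresponding parts of $a$ and $b$. This splits $A_{[k]}$ into at most $e^{2\Lambda}$ blocks, each of which is a submatrix of $\tilde A_{[k]}$ multiplied by a number at most $e^\Lambda$. Thus
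$$\|A_{[k]}\|_q\le e^{3\Lambda}\|\tilde A_{[k]}\|_q.\tag{4.5}$$

Let $c_j(U)$ count the $j$-tuples whose set of large prime factors is $U$. Then
$$\sum_{j\ge0}c_j(U)\frac{t^j}{j!}=e^{n_0t}\prod_{p\in U}(e^{n_pt}-1).\tag{4.6}$$
Consequently $F(t)=\sum_jZ_jt^j/j!$, where $Z_j$ is the value of $\|\tilde A\|_F^2$ in order $j$, with $Z_0=1$.

The probability distribution $P_j=Z_jz^j/(j!F(z))$ has mean $d$ by (4.1). Its variance is
$$n_0z+\sum_p(\mu_p+n_pz\mu_p-\mu_p^2)\le d.$$
By Chebyshev's inequality, $P_j\ge1/(7\sqrt d)$ for some $j$ with $|j-d|\le2\sqrt d$. Since $n\le Z_{j+1}/Z_j\le n^3$, consecutive probabilities in this range differ by factors $n^{\mathcal O(1)}$. Therefore $P_d\ge e^{-\mathcal O(\Lambda)}$, that is,
$$d!\,z^{-d}F(z)\le e^{\mathcal O(\Lambda)}\|\tilde A\|_F^2\le e^{\mathcal O(\Lambda)}\|A\|_F^2.\tag{4.7}$$

Restricting to entries divisible by all $p\in U$ replaces $f_p$ by $f_p-1$ in the generating function for these primes. The coefficients remain nonnegative. Hence the left side of (4.4) is at most $e^{2\Lambda}d!\,z^{-d}F(z)\prod_{p\in U}\rho_p$, and (4.4) follows from (4.7).

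Merging equal rows and equal columns shows that $\tilde A_{[k]}$ has the same nonzero singular values as the matrix with entries
$$\sqrt{c_k(U)c_{d-k}(U')}\prod_{p\in U\cup U'}p.$$
Bound $c_k(U)$ by evaluating (4.6) at $z_1=zk/d$, and bound $c_{d-k}(U')$ by evaluating it at $z_2=z-z_1$. Scaling rows and columns by numbers in $[0,1]$ does not increase a Schatten norm, so
$$\|\tilde A_{[k]}\|_q^2\le\frac{k!\,(d-k)!}{z_1^kz_2^{d-k}}\,e^{n_0z}\prod_p\|\tilde N_p\|_q^2,\qquad\tilde N_p=\begin{pmatrix}1&p\sqrt{x_2}\\p\sqrt{x_1}&p\sqrt{x_1x_2}\end{pmatrix},$$
where $x_j=e^{n_pz_j}-1$. The first fraction is at most $(d+1)d!\,z^{-d}$, because $k$ is a mode of the binomial distribution with parameters $d$ and $k/d$. Also $\|\tilde N_p\|_F^2=f_p(z)$ and $\rho(\tilde N_p)=\rho_{p,k}$. Now (4.3) follows from (2.1), (4.5), and (4.7). Finally, $2\sqrt{x_1x_2}\le x_1+x_2\le e^{n_pz}-1$ gives $\rho_{p,k}\le\rho_p$. ∎

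For $k=\lfloor d/2\rfloor$ and $n,d\to\infty$, we have $\rho_{p,k}\sim\rho_p$ uniformly on any set of large primes on which $n_pz\to0$ uniformly. Also, an unfolding has at most $\sigma_0(L)$ distinct rows, so for all $n$ and $d$,
$$r_\varepsilon\le\operatorname{rank}_{\rm TT}A\le\sigma_0(L)\le2^{\pi(n)}e^\Lambda.\tag{4.8}$$

*Proof of Theorem 4.1.* (i) An entry equals $L$ if its indices include the highest power in $S$ of every prime up to $n$. The proportion of other entries is at most $\pi(n)(1-1/n)^d\le\pi(n)/n\to0$. All entries lie in $[1,L]$, so the constant tensor $L$ has relative error $o(1)$.

(ii) Here $z\le d/n\to0$. We claim that $n^2z\to\infty$. If $n^2z\le R$ along a subsequence, then $n_0z\to0$ and $\mu_p\le R/(1+R)+o(1)$ uniformly in $p$. This contradicts (4.1) and $d\ge\pi(n)$.

Hence $\rho_{p,\lfloor d/2\rfloor}\to1$ uniformly for $p\ge\eta n$, for each fixed $\eta>0$. Lemma 2.2(b) and (4.3) with $q=3$ give $\ln r_\varepsilon\ge(1-o(1))\pi(n)\ln2$. The upper bound is (4.8).

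(iii) For now, assume only that $d=o(\pi(n))$. For $p>n/2$ we have $\rho_p\ge n^2z/(4+n^2z)$, so (4.2) forces $n^2z\to0$. Thus, uniformly over the large primes,
$$\rho_{p,\lfloor d/2\rfloor}\sim\rho_p\sim\mu_p\sim p^2n_pz\to0.$$
Write $n_p=\sum_{j\le n/p}1$ and $n_p^2=\sum_{j\le n/p}(2j-1)$. The prime number theorem gives
$$\sum_pp^2n_p\sim\frac{\zeta(3)}3n^2\pi(n),\qquad\sum_pp^4n_p^2\sim\frac{2\zeta(4)-\zeta(5)}5n^4\pi(n).$$
By (4.1), $n^2z\sim3d/(\zeta(3)\pi(n))$, and therefore
$$V:=\sum_p\rho_p^2\sim\frac{9(2\zeta(4)-\zeta(5))}{5\zeta(3)^2}\,\frac{d^2}{\pi(n)}.$$

Let $\mathcal L=\ln(\pi(n)/d)\to\infty$. Fix $\delta\ne0$, put $s=\delta/\mathcal L$, and take $q=2-2s$, so that $\theta\sim\delta/(2\mathcal L)$. Let $\lambda_p\sim\rho_p^2/4$ be the value of $\lambda_-$ at $\rho_p$. Since $\rho_p\asymp e^{-\mathcal L}p/n$, we have uniformly in $p$ that
$$\lambda_p^{-s}=e^{2\delta+o(1)}(n/p)^{2s}$$
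and
$$h_q(\rho_p)=\frac1s\ln\big(1+\lambda_p^{1-s}-\lambda_p+\mathcal O(|s|\lambda_p)\big)\sim\frac{\lambda_p^{1-s}-\lambda_p}s.$$
Both $\lambda_p$ and $\lambda_p^{1-s}$ are $\mathcal O(e^{-2\mathcal L})$, so the primes $p\le\eta n$ contribute $\mathcal O(\eta V)$ to their sums. For the other primes, $(n/p)^{2s}\to1$. Letting $\eta\to0$, we obtain
$$\sum_ph_q(\rho_p)\sim\frac{e^{2\delta}-1}{4\delta}\,V\mathcal L.$$
The same holds with $\rho_{p,\lfloor d/2\rfloor}$ in place of $\rho_p$. By (4.3) and Lemma 2.2, an expression of the form
$$\Big(\frac{e^{2\delta}-1}{4\delta}+o(1)\Big)V\mathcal L+\mathcal O_\delta(\Lambda\mathcal L)\tag{4.9}$$
bounds $\ln r_\varepsilon$ from above when $\delta>0$ and from below when $\delta<0$. If $n^{3/4}=o(d)$, then $\Lambda=o(V)$. Letting $\delta\to0$ gives $\ln r_\varepsilon\sim V\mathcal L/2$.

(iv) Here $V\le n^{1/2+o(1)}$, so the upper bound follows from (4.9) with $\delta=1$. For the lower bound, fix $0<\eta<1/10$ and put $x=n^{1/2-\eta}$. Let $\mathcal Q$ be the set of primes in $(x,2x]$, and let $\mathcal Q'$ be the set of primes in $(n/(4x),n/(2x)]$. Choose $\mathbf i$ at random with probability $A_{\mathbf i}^2/\|A\|_F^2$. This distribution is invariant under permutations of the indices.

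We first show that each $p\in\mathcal Q$ divides exactly one index with probability $1-o(1)$, uniformly in $p$. Put $b=[i_2,\ldots,i_d]$, and call $b$ good if fewer than half of the primes of $\mathcal Q'$ divide it. These primes are large, $\Lambda=o(|\mathcal Q'|)$, and $\max_{p'}\rho_{p'}\to0$. By (4.4) and a union bound over the subsets of $\mathcal Q'$, the number $b$ is good with probability $1-o(1)$.

Given $i_2,\ldots,i_d$, the probability that $i_1=i$ is proportional to $(i/(i,b))^2$. The sum of these weights is at most $n^3$. It is also $\gg n^3/\ln n$, because at most $d=o(\pi(n))$ primes in $(n/2,n]$ divide $b$.

If $p\mid b$, the multiples of $p$ have total weight at most $(n/p)^3$. By symmetry, the probability that $p$ divides two or more indices is therefore $\mathcal O(dx^{-3}\ln n)=o(1)$.

If $p\nmid b$ and $b$ is good, consider the indices $pp'$ with $p'\in\mathcal Q'$ and $p'\nmid b$. They show that $p\mid i_1$ has conditional probability $\gg|\mathcal Q'|/n\gg1/(x\ln n)$. On the other hand, the probability that $p$ divides $i_1$ and no other index is at most $1/d$. Hence the event that $b$ is good and $p\nmid b$ has probability $\mathcal O(x\ln n/d)=o(1)$. This proves the claim.

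Define the defect set of $\mathbf i$ as the set of primes in $\mathcal Q$ that do not divide exactly one index. By Markov's inequality, there is $\gamma=o(1)$ such that it has at most $\gamma|\mathcal Q|$ elements with probability $1-o(1)$. For $\mathcal B\subseteq\mathcal Q$, let $M_{\mathcal B}$ retain the entries of $A_{[\lfloor d/2\rfloor]}$ whose defect set is $\mathcal B$. Then
$$M=\sum_{|\mathcal B|\le\gamma|\mathcal Q|}M_{\mathcal B}$$
has $e^{o(|\mathcal Q|)}$ summands and lies within Frobenius distance $o(\|A\|_F)$ of the unfolding.

At a nonzero entry of $M_{\mathcal B}$, let $U$ be the set of primes in $\mathcal Q\setminus\mathcal B$ that divide a row index. Those that divide a column index form its complement. After permuting rows and columns, $M_{\mathcal B}$ is therefore block diagonal, with one block for each $U$. The squared Frobenius norm of a block is $\|A\|_F^2$ times the probability of the pair $(\mathcal B,U)$.

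Since $x^3>n$, an index has at most two prime factors in $\mathcal Q$. Thus the primes of $\mathcal Q\setminus\mathcal B$ occupy at least $m=\lfloor|\mathcal Q|/3\rfloor=o(d)$ positions. A random permutation sends $m$ given positions to prescribed sides of the unfolding with probability at most
$$\big(\lceil d/2\rceil/(d-m)\big)^m\le(2/3)^m.$$
By symmetry, this bounds the probability of each pair $(\mathcal B,U)$. It follows that
$$\|M\|_\infty\le e^{o(|\mathcal Q|)}(2/3)^{m/2}\|A\|_F.$$
Lemma 2.2(b) with $q=\infty$ gives $\ln r_\varepsilon\gg|\mathcal Q|\gg n^{1/2-\eta}/\ln n$. As $\eta$ is arbitrary, the proof is complete. ∎

## 5. The worst-case rank

By Proposition 3.1, the numerical rank has a maximum over $n$ for every order.

**Theorem 5.1.** *For every fixed $\varepsilon\in(0,1)$,*
$$\max_{n\ge1}r_\varepsilon(n,d)=2^{d+o(d)}\qquad\text{as }d\to\infty.$$
*Moreover, $r_\varepsilon(n,d)=2^{d+o(d)}$ when $n$ is the $d$th prime.*

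*Proof.* If $n$ is the $d$th prime, then $\pi(n)=d=o(n)$ and Theorem 4.1(ii) applies. It remains to prove the upper bound uniformly in $n$.

We have $\ln r_\varepsilon=o(d)$ for $n\le d$ by (4.8), and for $n\ge d^{3/2}$ by Theorem 3.2(i). Let $d\le n\le d^{3/2}$, so that $\Lambda=o(d)$. For fixed $q\in[7/4,2)$, Lemma 2.2(a), (4.2), and (4.3) yield
$$\ln r_\varepsilon\le\sum_ph_q(\rho_p)+o(d)\le d\sup_{0<\rho\le1}\frac{h_q(\rho)}\rho+o(d).$$
By (2.2), the functions $h_q(\rho)/\rho$ extend continuously to $[0,1]$. They decrease to $h_2(\rho)/\rho$ as $q\uparrow2$, and the convergence is uniform by Dini's theorem. By Lemma 2.3, the supremum tends to $\ln2$. ∎

## 6. Conclusions and future prospects

Exact and numerical TT ranks of LCM tensors behave very differently. The exact rank is unbounded in the dimension, whereas the numerical rank is bounded for each order and tolerance. The dependence on the order remains exponential in the worst case, with base exactly $2$. When $\pi(n)\le d=o(n)$, no fixed tolerance below $1$ reduces the logarithm of the rank to leading order. These lower bounds apply to every algorithm that returns a tensor train with a prescribed relative Frobenius error, including cross approximation.

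Several questions remain. In the range $4/3\le\alpha\le2$ we have found only the exponent of $\ln r_\varepsilon$, and an asymptotic formula would be desirable. We have not worked out the transitions between the ranges of Table 1, or tolerances that tend to zero as $d$ grows. It would also be of interest to know what ranks suffice to preserve the generalized eigenvalues computed in [4], since a small relative Frobenius error need not control them.

## References

[1] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.

[2] A. Bostan, A. Marynych, and K. Raschel, *On the least common multiple of several random integers*, arXiv:1901.03002.

[3] D. Buraczewski, A. Iksanov, and A. Marynych, *A Brownian weak limit for the least common multiple of a random m-tuple of integers*, arXiv:2004.05643.

[4] H. Hakula, P. Ilmonen, and V. Kaarnioja, *Computation of extremal eigenvalues of high-dimensional lattice-theoretic tensors via tensor-train decompositions*, arXiv:1705.05163.

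[5] T. Hilberdink and A. Pushnitski, *Spectral asymptotics for a family of arithmetical matrices and connection to Beurling primes*, arXiv:2401.06892.

[6] T. Hilberdink and L. Tóth, *On the average value of the least common multiple of k positive integers*, J. Number Theory 169 (2016), 327–341.

[7] V. Kaarnioja, *On the structure of join tensors with applications to tensor eigenvalue problems*, arXiv:1705.06313.

[8] J. I. Latorre and G. Sierra, *There is entanglement in the primes*, arXiv:1403.4765.

[9] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput. 33 (2011), 2295–2317.

[10] N. Schuch, M. M. Wolf, F. Verstraete, and J. I. Cirac, *Entropy scaling and simulability by matrix product states*, Phys. Rev. Lett. 100 (2008), 030504.

[11] T. Shi and A. Townsend, *On the compressibility of tensors*, arXiv:1812.09576.

[12] G. Tenenbaum, *Introduction to Analytic and Probabilistic Number Theory*, 3rd ed., American Mathematical Society, 2015.

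[13] F. Verstraete and J. I. Cirac, *Matrix product states represent ground states faithfully*, Phys. Rev. B 73 (2006), 094423.

[14] W. K. Wootters, *Entanglement of formation of an arbitrary state of two qubits*, Phys. Rev. Lett. 80 (1998), 2245–2248.
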